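\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\ph}{\varphi}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\wick}[1]{{:}#1{:}}

\begin{document}

\title{\bf Circulant random walks and the largest zeros of the mean characteristic polynomial of a band matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
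\maketitle

\begin{abstract}
We study the largest zeros of the mean characteristic polynomial of a random band matrix on a $d$-dimensional torus of side $L$, as the bandwidth $W$ and the ratio $L/W$ tend to infinity. For regular profiles of index $\alpha\in(0,2]$ and $d<2\alpha$, we find their scaling limits in the subcritical, critical and supercritical regimes, through a variational problem over processes adapted to the limit of the associated random walk. For $d<3\alpha/2$ the critical limits are the zeros of the partition function of the imaginary cubic field theory. For $d=1$, $\alpha=2$, variance $\sigma^2$ and $L\gg W^{6/5}$, the largest zero is $2-(\gamma_*+o(1))(\sigma W)^{-4/5}$, where $-\gamma_*$ is the first singularity of the ground state energy of the PT-symmetric cubic oscillator.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Identify $\Lambda=((-L/2,L/2]\cap\Z)^d$ with $(\Z/L\Z)^d$ and put $N=L^d$. An even probability density $f$ on $\R^d$ and a bandwidth $W$ determine the step distribution
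\begin{equation}\label{p1}
p_1(x)=\frac{1_{\{x\ne0\}}}{\Omega_W}f\Big(\frac xW\Big),\quad x\in\Lambda,\qquad \Omega_W=\sum_{0\neq x\in\Lambda}f\Big(\frac xW\Big).
\end{equation}
We take $L$ odd, or $f$ even in each coordinate, so that $p_1$ is symmetric on the torus. The resulting walk $S_n$, with $S_0=0$ and law $p_n$, is the circulant random walk of Gu and Liu \cite{GL}. They study its local limits because of the unimodular band matrix $H_{xy}=\sqrt{p_1(x-y)}\,\zeta_{xy}$, where the $\zeta_{xy}$ are uniform signs or phases, independent apart from $H=H^*$. The extreme eigenvalues of such matrices have been analysed by diagram expansions in \cite{So,LZ1,LZ2}.

There is also a deterministic spectral object attached to the walk.

\begin{definition}(Mean characteristic polynomial)
We set
\begin{equation}\label{mu}
\mu(\lambda)=\E\det(\lambda-H)=\sum_{M}(-1)^{|M|}\lambda^{N-2|M|}\prod_{\{x,y\}\in M}p_1(x-y),
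\end{equation}
where $M$ runs over the matchings of $\Lambda$.
\end{definition}

The second equality is the Godsil--Gutman identity \cite{GG}. By Heilmann and Lieb \cite{HL}, the zeros $\lambda_1\ge\dots\ge\lambda_N$ of $\mu$ are real and lie in $[-2,2]$. For uniform steps, $\mu$ is a rescaled Hermite polynomial and its largest zeros are described by the Airy function. We ask what replaces the Airy function when the walk is too slow to mix. Where are the largest zeros of $\mu$, and does the local limit of the walk determine them?

{\bf Notation.} Limits are taken along a sequence with $W\to\infty$ and $L/W\to\infty$. Positive constants $c,C$ do not depend on $W$, $L$ or $n$. We write $|x|$ for the Euclidean norm and $\|\cdot\|_m$ for the norm of $L^m(\mathbb P)$.

\subsection{Main results}

\begin{definition}(Regular profiles)
The density $f$ is \emph{regular of index} $\alpha$ if it is bounded, almost everywhere continuous, and satisfies one of the following conditions. In each case we define an exponent $\Psi_R$ for $R\in(0,\infty]$.

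(i) $\alpha=2$ and $f(x)\le C(1+|x|)^{-d-2-\epsilon}$ for some $\epsilon>0$. Then $\Psi_R(\xi)=\frac12\int(\xi\cdot x)^2f(x)\,dx$.

(ii) $0<\alpha<2$ and $|x|^{d+\alpha}f(x)\to c_f\in(0,\infty)$ as $|x|\to\infty$. Then
\[
\Psi_R(\xi)=c_f\int_{[-R/2,R/2]^d}(1-\cos\xi\cdot y)\,|y|^{-d-\alpha}dy .
\]
\end{definition}

Let $X$ be the L\'evy process with exponent $\Psi_R$, and $(\cF_t)$ its completed filtration. Its heat kernel and Green function on the torus of side $R$ are
\[
\vartheta_t(x)=R^{-d}\sum_{\xi\in\frac{2\pi}R\Z^d}e^{-t\Psi_R(\xi)+i\xi\cdot x},\qquad G_R(x)=\int_0^\infty e^{-t}\vartheta_t(x)\,dt .
\]
For $R=\infty$, the normalized sum is replaced by $(2\pi)^{-d}\int d\xi$.

\begin{definition}(Edge form)\label{form}
Let $d<2\alpha$. Let $\cD$ be the space of real processes $\ph_t=\ph_0+\int_0^t\dot\ph_r\,dr$ with $\ph_0$ deterministic and $\dot\ph$ measurable and adapted, such that for some $c>0$ and every $m<\infty$ we have $\|\ph_t\|_m+\|\dot\ph_t\|_m\le C_me^{-ct}$ for almost all $t$. Put $\|\ph\|^2=\E\int_0^\infty\ph_t^2dt$ and
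\begin{equation}
Q(\ph)=\E\int_0^\infty\Big(\dot\ph_t^2+(2\ph_t\dot\ph_t+\ph_t^2)U_t\Big)dt,\qquad U_t=\int_0^tG_R(X_t-X_r)\,dr .
\end{equation}
With $Q_s=Q+s\|\cdot\|^2$ and infima over $\cD$, define
\begin{equation}
E_R=\inf\{Q(\ph):\ph_0=0,\ \|\ph\|=1\},\qquad u_R(s)=\inf\{Q_s(\ph):\ph_0=1\}.
\end{equation}
\end{definition}

Lemma \ref{lemU} shows that $Q$ is finite on $\cD$. Formally, $Q$ is the form of $-d^2/dt^2$ plus the renormalized rate at which $X$ meets its own past.

For $d<2\alpha$ the natural time and length scales are
\[
T_W=W^{\frac{d\alpha}{3\alpha-d}},\qquad \ell_W=W^{\frac{3\alpha}{3\alpha-d}},\qquad\text{so that}\quad \ell_W=WT_W^{1/\alpha},\quad \ell_W^d=T_W^3 .
\]
Given a time scale $T$, we rescale the zeros by
\begin{equation}\label{scale}
s_j=T^2(\lambda_j-2+a),\qquad a=\sum_{n\ge1}(1-1/T)^np_n(0).
\end{equation}

\begin{theorem}\label{main}
Let $f$ be regular of index $\alpha$, and let $W\to\infty$ and $L/W\to\infty$.
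\begin{itemize}
\item[(I)] (Subcritical regime) Suppose $d<2\alpha$ and $L/\ell_W\to\infty$, and take $T=T_W$. Then $s_1\to-E_\infty\in\R$. The measures $(\ell_W/L)^d\sum_j\delta_{s_j}$ converge vaguely to the measure $\nu$ on $(-\infty,-E_\infty]$ determined by
\[
\int\frac{\nu(dx)}{(s-x)^2}=u_\infty'(s),\qquad s>-E_\infty .
\]
Moreover $u_\infty'(s)\ge(32(s+E_\infty))^{-1/2}$, so $-E_\infty$ lies in the support of $\nu$.

\item[(II)] (Critical regime) Suppose $d<2\alpha$ and $L/\ell_W\to R\in(0,\infty)$, and take $T=T_W$. Then each $s_j$ has a finite limit $z_j(R)$. We have $z_1(R)=-E_R$ and
\[
R^{-d}\sum_{j\ge1}\frac1{(s-z_j(R))^2}=u_R'(s),\qquad s>-E_R .
\]

\item[(III)] (Supercritical regime) Suppose either that $d<2\alpha$ and $L/\ell_W\to0$, or that $d\ge2\alpha$ and $W\ge L^{1/3+\epsilon}$ for some $\epsilon>0$. Take $T=N^{1/3}$. Then $s_j-1$ converges to the $j$th largest zero of $\Ai$, for every $j$.
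\end{itemize}
\end{theorem}

In low dimensions the critical limits are the zeros of an explicit entire function. For $R<\infty$, let $\Phi$ be the centered Gaussian field on $(\R/R\Z)^d$ with covariance $G_R$, and let $\wick{\Phi^3}$ be its Wick cube.

\begin{theorem}\label{field}
Let $f$ be regular of index $\alpha$, with $d<3\alpha/2$. The zeros of
\begin{equation}\label{Z}
Z_R(s)=e^{-R^ds/2}\,\E\exp\Big\{-i\int\Big(\tfrac13\wick{\Phi^3}+\big(s-\tfrac14\big)\Phi\Big)dx\Big\}
\end{equation}
are exactly the $z_j(R)$, with multiplicities. In particular they are all real. As $R\to\infty$, we have $z_1(R)\to-E_\infty$, and $-R^{-d}Z_R'/Z_R$ converges locally uniformly on $\C\setminus(-\infty,-E_\infty]$ to the holomorphic extension of $u_\infty$.
\end{theorem}

In one dimension we obtain the oscillator
\[
\cH(s)=-\frac{d^2}{dx^2}+i\Big(\frac{x^3}3+sx\Big)\quad\text{on }L^2(\R).
\]
Let $\mathsf e_n(s)$ be its eigenvalues, with algebraic multiplicities. They are real for $s=0$ \cite{DDT,Sh}. For a standard Brownian motion $X$, let $\mathsf L_t$ be the occupation density of $(X_r)_{r\le t}$ at the point $X_t$, and set
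\begin{equation}\label{gamma}
\gamma_*=\inf\Big\{\E\int_0^\infty(\dot\ph_t^2+\mathsf L_t\ph_t^2)\,dt:\ \ph\in\cD,\ \ph_0=0,\ \|\ph\|=1\Big\}.
\end{equation}

\begin{theorem}\label{osc}
Let $d=1$, and let $f$ be regular of index $2$ with variance $\sigma^2$. Let $W\to\infty$.
\begin{itemize}
\item[(i)] If $L/(\sigma W)^{6/5}\to R\in(0,\infty)$, then $(\sigma W)^{4/5}(\lambda_j-2)$ converges to the $j$th largest zero of $\Theta_R(s)=\sum_ne^{-R\mathsf e_n(s)}$. This entire function has only real zeros.
\item[(ii)] We have $0<\gamma_*<\infty$. If $L\gg W^{6/5}$, then
\[
\lambda_1=2-(\gamma_*+o(1))(\sigma W)^{-4/5}.
\]
\item[(iii)] The lowest eigenvalue of $\cH(0)$ continues to a holomorphic function $\mathsf e(s)$ on $\C\setminus(-\infty,-\gamma_*]$, which is everywhere an eigenvalue of $\cH(s)$ of least real part. As $s\downarrow-\gamma_*$, we have $\mathsf e''(s)\to\infty$, and $\mathsf e(s)$ tends to a multiple eigenvalue of $\cH(-\gamma_*)$.
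\end{itemize}
\end{theorem}

\begin{remark}
(i) The threshold $L\asymp\ell_W$, that is $W\asymp L^{1-d/(3\alpha)}$, is the one found for eigenvalues by Sodin \cite{So} and by Liu and Zou \cite{LZ1}. The principle that a local limit theorem dictates the edge is developed in \cite{LZ2}. Our results concern the zeros of $\mu$ and make no claim about eigenvalue statistics. Their proofs need no off-diagonal heat kernel bound, whose absence is noted in \cite[Remark 1.6]{GL}. We do not treat the subcritical and critical regimes for $d\ge2\alpha$.

(ii) For $\alpha<2$ and $R<\infty$, the kernel $\vartheta_t$ differs from the stable theta function in \cite[Theorem 1.3]{GL}, because \eqref{p1} discards long jumps instead of wrapping them around the torus. We therefore prove the local limit theorem in the form we need.

(iii) The polynomial $\mu$ is a monomer--dimer partition function, and $\lambda_1$ is its Yang--Lee edge. The prediction that such edges are described by an imaginary cubic field theory goes back to Fisher \cite{Fi}; see also \cite{PF,Ca}. We are not aware of an earlier proof of this scaling limit for dimers, or of the variational formulas above.

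(iv) Grecchi and Martinez \cite{GM} proved analyticity of the eigenvalues of the cubic oscillator in a region corresponding to $|\arg s|<4\pi/5$. Analyticity of the ground state up to the negative axis was proposed on numerical grounds in \cite{ZJ}. The computations of \cite{DT,ZJ} indicate that $\gamma_*\approx1.351$. We do not prove this numerical value.
\end{remark}

The idea of the proof is to read the Heilmann--Lieb recursion along the walk. It becomes the Euler--Lagrange equation of a quadratic form on adapted sequences, and we pass to the limit in that form. Convergence of forms was used for tridiagonal matrices in \cite{RRV}. Section \ref{sec2} contains the proof of Theorem \ref{main}, and Section \ref{sec3} those of Theorems \ref{field} and \ref{osc}.

\section{Proof of Theorem \ref{main}}\label{sec2}

\subsection{Transition probabilities}

Write $\ell=T^{3/d}$ and extend $p_n$ periodically to $\Z^d$. We lift the walk to $\Z^d$ by multiplying the representative of each step by an independent fair sign. This preserves its law on the torus, and a lifted step has characteristic function $\hat p(k)=\sum_{x\in\Lambda}p_1(x)\cos(k\cdot x)$.

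\begin{lemma}\label{walk}
In each regime of Theorem \ref{main} there is $\delta\in(1,2)$ such that
\begin{equation}\label{A}
\max_xp_n(x)\le CT^{-3}\big(1+(T/n)^\delta\big),\qquad n\ge1 .
\end{equation}
In (I) and (II), this bound also holds with exponent $d/\alpha$, and
\begin{equation}\label{B}
S_{\lfloor T\cdot\rfloor}/\ell\Rightarrow X,\qquad T^3p_n(x)\to\vartheta_t(y)\quad\text{if }n/T\to t>0,\ x/\ell\to y .
\end{equation}
Here $R=\infty$ in (I). In (III),
\begin{equation}\label{B'}
\max_x|T^3p_n(x)-1|\to0\quad\text{if }n/T\to t>0 .
\end{equation}
\end{lemma}

\begin{proof}
Riemann sums give $\Omega_W/W^d\to1$. We first show that
\begin{equation}\label{gap}
|\hat p(k)|\le1-c\min(1,|Wk|^\alpha),\qquad k\in\tfrac{2\pi}L\Lambda .
\end{equation}
As in \cite[Lemma 2.1]{GL}, $p_1$ dominates a constant multiple of the uniform law on a lattice box with sides of order $W$. The transform of that law is, in modulus, a product of Dirichlet kernels. This gives \eqref{gap} with exponent $2$.

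It remains to consider $\alpha<2$ and $0<|Wk|\le\eta$, with $\eta$ small. Then $\hat p(k)\ge0$, by tightness of $S_1/W$. The shell $\frac12\le|k||x|\le1$ lies in $\Lambda$, and $p_1(x)\ge cW^\alpha|k|^{d+\alpha}$ on it. Summing over the shell gives $1-\hat p(k)\ge c|Wk|^\alpha$.

We have $N^{-1}\sum_k\hat p(k)^2=p_2(0)\le CW^{-d}$. Fourier inversion and \eqref{gap} therefore give, for $n\ge2$,
\begin{equation}\label{sup}
\Big|p_n(x)-\frac1N\Big|\le\frac1N\sum_{k\ne0}e^{-cn|Wk|^\alpha}+Ce^{-cn}W^{-d}\le CW^{-d}n^{-d/\alpha}.
\end{equation}
The last bound is trivial for $n=1$. In (I) and (II) we have $W^d=T^{3-d/\alpha}$ and $N\ge cT^3$, which gives \eqref{A} with any exponent at least $d/\alpha$. In (III) the right side of \eqref{sup} is $o(T^{-3})(T/n)^{\delta'}$. Here $\delta'=d/\alpha$ if $d<2\alpha$, and otherwise $\delta'<2$ is sufficiently close to $2$. This gives \eqref{A} and \eqref{B'}.

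In (I) and (II), dominated convergence for Riemann sums shows that $T(1-\hat p(\xi/\ell))\to\Psi_R(\xi)$ locally uniformly. One uses the variable $x/W$ if $\alpha=2$, and $x/\ell$ if $\alpha<2$. The functional limit follows from Skorokhod's theorem on random walks \cite[Chapter 16]{Ka}. Finally, put $\xi=\ell k$ in
\[
T^3p_n(x)=(\ell/L)^d\sum_k\hat p(k)^ne^{ik\cdot x}.
\]
The terms with $|Wk|\le1$ are dominated by $e^{-ct|\xi|^\alpha}$, and the others contribute $O(T^3e^{-cn})$. This proves \eqref{B}.
\end{proof}

Until the end of Proposition \ref{prop}, we use only that $p_1$ is symmetric, that $T\to\infty$, and that \eqref{A} holds together with \eqref{B} or \eqref{B'}. We allow $p_1(0)>0$, defining $\mu$ by the sum in \eqref{mu}.

Under \eqref{B}, we realize the walks and $X$ on one probability space so that the functional convergence is almost sure. Then $S_n/\ell\to X_t$ almost surely whenever $n/T\to t$. Under \eqref{B'}, we use any common space and put $X\equiv0$ and $\vartheta_t\equiv1$ in Definition \ref{form}. We drop the index $R$ and write $\E_n$ for conditional expectation given $S_0,\dots,S_n$.

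Define, with coincidences understood on the torus,
\[
\cG_q=\sum_{i\ge1}q^ip_i,\qquad U_n^q=T\sum_{j<n}\cG_q(S_n-S_j),\qquad I_n=\sum_{j<n}1_{\{S_j=S_n\}},\qquad J_n=1_{\{I_n\ge1\}}.
\]
Let $q_0=1-1/T$. By \eqref{A}, $a=\cG_{q_0}(0)\le CT^{\delta-3}=o(1/T)$.

\begin{lemma}\label{lemU}
If $0\le q\le1-c/T$, then $\|U_n^q\|_m+\|I_n\|_m\le C_m(1+n/T)$ for every $m<\infty$. If $n/T\to t$, then $U_n^{q_0}\to U_t$ in every $L^m$.
\end{lemma}

\begin{proof}
Time reversal and the Markov property give Kac's moment bound: for $h\ge0$ and integer $m$,
\[
\E\Big(\sum_{j<n}h(S_n-S_j)\Big)^m\le m!\Big(\sum_{j=0}^n\max_x(p_j*h)(x)\Big)^m .
\]
For $h=1_{\{0\}}$ the last sum is at most $C(1+n/T)$. For $h=\cG_q$ it is at most
\[
CT^{-3}\sum_{i\ge1}q^i\big(n+1+T^\delta i^{1-\delta}\big)\le CT^{-1}(1+n/T).
\]
This proves the moment bounds. Next,
\[
U_n^{q_0}=\int_0^{n/T}\!\!\int_0^\infty q_0^{\lceil vT\rceil}\,T^3p_{\lceil vT\rceil}(S_n-S_{\lfloor rT\rfloor})\,dv\,dr .
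\]
The integrand tends to $e^{-v}\vartheta_v(X_t-X_r)$. By \eqref{A}, the part $v\ge\eta$ converges in $L^1$. The part $v<\eta$ has mean at most $C\int_0^{t+1}\!\int_0^\eta(1+(r+v)^{-\delta})\,dv\,dr$, and by Fatou's lemma so does the corresponding part of $U_t$. This tends to zero with $\eta$, because $\delta<2$. The moment bounds upgrade the convergence from $L^1$ to $L^m$.
\end{proof}

\subsection{Convergence of quadratic forms}

Let $\cK=L^2(dt\otimes d\mathbb P)$, with inner product $\langle\cdot,\cdot\rangle$, and let $\cK_X$ be the subspace of functions of $(t,X)$. We identify a sequence $(\ph_n)$ with the process $\ph_{\lfloor tT\rfloor}$, and put $\dot\ph_n=T(\ph_{n+1}-\ph_n)$.

A family $\ph^W$ of sequences adapted to the walks is \emph{tame} if $\|\ph_n^W\|_m+\|\dot\ph_n^W\|_m\le C_me^{-cn/T}$ for all $m<\infty$. It converges \emph{strongly} to $\ph\in\cD$ if $\ph^W\to\ph$ and $\dot\ph^W\to\dot\ph$ in $\cK$. It converges \emph{weakly} if these limits hold after pairing with each element of $\cK_X$.

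\begin{lemma}\label{approx}
(a) Every $\ph\in\cD$ is the strong limit of a tame family with $\ph_0^W=\ph_0$.

(b) Every tame family with $\psi^W_0=1$ has a subsequence converging weakly to some $\psi\in\cD$ with $\psi_0=1$.
\end{lemma}

\begin{proof}
We need a case of the convergence of filtrations studied in \cite{CMS}:
\begin{equation}\label{filt}
\E_n\xi\to\E[\xi\mid\cF_t]\ \text{ in }L^2,\qquad\text{for }\xi\in L^2(\sigma(X))\text{ and }n/T\to t .
\end{equation}
Under \eqref{B'} this is trivial. Under \eqref{B}, by density, we may take $\xi=F((X_{t_i})_i)\,F'((X_{t_j'}-X_t)_j)$, with finitely many times $t_i<t<t_j'$ and $F,F'$ bounded and continuous. Replacing $X$ by the rescaled walk, and $X_t$ by $S_n/\ell$, changes $\xi$ by $o(1)$ in $L^2$. Independence of increments then gives \eqref{filt}.

(a) Put $h=\ph+\dot\ph$ and $h_n^W=\E_n\big[T\int_{n/T}^{(n+1)/T}h_t\,dt\big]$. Then $\|h_n^W\|_m\le C_me^{-cn/T}$. By \eqref{filt} at the Lebesgue points of $t\mapsto h_t\in L^2$, and dominated convergence, $h^W\to h$ in $\cK$. The sequence
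\[
\ph_n^W=q_0^n\ph_0+\frac1T\sum_{j<n}q_0^{n-1-j}h_j^W
\]
solves $\ph^W+\dot\ph^W=h^W$. It is tame and converges strongly to $e^{-t}\ph_0+\int_0^te^{r-t}h_r\,dr=\ph_t$.

(b) Along a subsequence, the projections of $\psi^W$ and $\dot\psi^W$ onto $\cK_X$ have weak limits $\psi$ and $\dot\psi$, and $\psi_t=1+\int_0^t\dot\psi_r\,dr$. The moment bounds define closed convex sets, so they pass to the limit. For $h\in\cK_X$, the pairing $\langle\dot\psi^W,h\rangle$ is unchanged if $h_t$ is replaced by $\E_{\lfloor tT\rfloor+1}h_t$. By \eqref{filt}, $\langle\dot\psi,h\rangle$ is then unchanged if $h_t$ is replaced by $\E[h_t\mid\cF_t]$. Hence $\dot\psi$ has an adapted version.
\end{proof}

For random weights $\omega=(\omega_n)$ define
\[
Q_W^\omega(\ph,\psi)=\langle\dot\ph,\dot\psi\rangle+T\sum_{n\ge0}\E\big[\ph_n\psi_n(\omega_nJ_{n+1}-a)\big].
\]
We write $Q(\cdot,\cdot)$ for the symmetric bilinear form of $Q$.

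\begin{lemma}\label{conv}
Suppose $\|\omega_n-1\|_m\le C_mT^{-1}(1+n/T)$ for all $m<\infty$. If $\ph^W$ and $\psi^W$ are tame, $\ph^W\to\ph$ strongly and $\psi^W\to\psi$ weakly, then $Q_W^\omega(\ph^W,\psi^W)\to Q(\ph,\psi)$.
\end{lemma}

\begin{proof}
Let $r_n=\sum_{i=1}^np_i(0)\le CT^{\delta-3}(1+n/T)$. Then $\mathbb P(I_n\ge1)\le r_n$ and $\mathbb P(I_n\ge2)\le r_n^2$. Also
\[
|\omega_nJ_{n+1}-q_0I_{n+1}|\le|\omega_n-q_0|J_{n+1}+I_{n+1}1_{\{I_{n+1}\ge2\}} .
\]
Put $\pi_n=\ph_n^W\psi_n^W$. By H\"older's inequality and Lemma \ref{lemU}, for every small $\eta>0$,
\[
T\sum_n\E\big|\pi_n(\omega_nJ_{n+1}-q_0I_{n+1})\big|\le C_\eta T^2\big(T^{-1+(\delta-3)(1-\eta)}+T^{2(\delta-3)(1-\eta)}\big).
\]
As $\delta<2$, this tends to zero for small $\eta$. We may thus replace $\omega_nJ_{n+1}$ by $q_0I_{n+1}$.

The identity
\begin{equation}\label{res}
\cG_q=q(p_1+p_1*\cG_q)
\end{equation}
gives $q_0\E_n[U_{n+1}^{q_0}+TI_{n+1}]=U_n^{q_0}+Ta$. Since $\pi$ is adapted and $U_0^{q_0}=0$, summation by parts yields
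\begin{align*}
T\sum_n\E[\pi_n(q_0I_{n+1}-a)]&=\sum_n\E\big[(\pi_{n+1}-q_0\pi_n)U_{n+1}^{q_0}\big]\\
&=\frac1T\sum_n\E\Big[\big((\dot\ph_n^W+\ph_n^W)\psi_n^W+\ph_{n+1}^W\dot\psi_n^W\big)U_{n+1}^{q_0}\Big].
\end{align*}
By Lemma \ref{lemU} and tameness, $(\dot\ph_n^W+\ph_n^W)U_{n+1}^{q_0}$ and $\ph_{n+1}^WU_{n+1}^{q_0}$ converge in $\cK$ to $(\dot\ph+\ph)U$ and $\ph U$. These limits lie in $\cK_X$, so the weak convergence of $\psi^W$ finishes the proof.
\end{proof}

\subsection{The recursion along the walk}

For $A\subset\Lambda$, let $\mu_A$ be the matching polynomial of $\Lambda\setminus A$ with the same weights. We abbreviate $A\cup\{x\}$ to $Ax$. The zeros of $\mu_{Ax}$ are real and interlace those of $\mu_A$ \cite{HL}. Hence, for $\lambda>\lambda_1$ and $x\notin A$, the ratio $g(x,A)=\mu_{Ax}(\lambda)/\mu_A(\lambda)$ is positive. Sorting matchings by the partner of $x$ gives
\begin{equation}\label{rec}
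\frac1{g(x,A)}=\lambda-\sum_{y\notin Ax}p_1(x-y)\,g(y,Ax).
\end{equation}
Since $\mu'=\sum_x\mu_{\{x\}}$, translation invariance gives
\[
g:=g(x,\emptyset)=\frac1N\sum_j\frac1{\lambda-\lambda_j}.
\]
Part (b) below follows the differential inequality method of Aizenman and Newman \cite{AN}.

\begin{lemma}\label{mono}
Let $\lambda>\lambda_1$.

(a) We have $1/\lambda\le g(x,A)\le g$. If $g<1$, then $g-g(x,A)\le\sum_{w\in A}\cG_{g^2}(x-w)$.

(b) We have $-\partial_\lambda g\ge(4\lambda^3(\lambda-\lambda_1))^{-1/2}$.
\end{lemma}

\begin{proof}
All inductions are downward in $|A|$.

(a) The bound $g(x,A)\ge1/\lambda$ is immediate from \eqref{rec}. For $w\notin Ax$, put $D(x,A)=g(x,A)-g(x,Aw)$. Subtracting two instances of \eqref{rec} gives
\[
D(x,A)=g(x,A)\,g(x,Aw)\Big(p_1(x-w)g(w,Ax)+\sum_{y\notin Axw}p_1(x-y)D(y,Ax)\Big).
\]
By induction $D\ge0$, so $g(x,A)\le g$. If $g<1$, a second induction using \eqref{res} gives $D(x,A)\le\cG_{g^2}(x-w)$. Now add the points of $A$ one at a time.

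(b) Put $\chi(x,A)=-\partial_\lambda g(x,A)$ and $\chi=-\partial_\lambda g$. Differentiating \eqref{rec} twice, with sums over $y\notin Ax$, we get
\begin{align*}
\chi(x,A)&=g(x,A)^2\Big(1+\sum_yp_1(x-y)\chi(y,Ax)\Big),\\
-\partial_\lambda\chi(x,A)&=g(x,A)^2\Big(\frac{2\chi(x,A)^2}{g(x,A)^3}-\sum_yp_1(x-y)\,\partial_\lambda\chi(y,Ax)\Big).
\end{align*}
By induction, the first identity gives $0\le\chi(x,Aw)\le\chi(x,A)\le\chi$. The fraction in the second is therefore at most $2\lambda^3\chi^2$. Comparing the two identities, induction gives $-\partial_\lambda\chi(x,A)\le2\lambda^3\chi^2\,\chi(x,A)$. For $A=\emptyset$ this says $\partial_\lambda\chi^{-2}\le4\lambda^3$. Integrate from $\lambda_1\ge0$, where $\chi^{-2}$ vanishes.
\end{proof}

Put $g_n=g(S_n,\{S_0,\dots,S_{n-1}\}\setminus\{S_n\})$, so that $g_0=g$. Then \eqref{rec} reads
\begin{equation}\label{along}
\lambda=\frac1{g_n}+\E_n\big[g_{n+1}(1-J_{n+1})\big].
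\end{equation}

\begin{lemma}\label{EL}
Let $\lambda=\lambda(s):=2-a+s/T^2$ with $s>s_1$, and let $\ph$ belong to a tame family. With the constant weights $\omega_n=g$,
\begin{equation}\label{ineq}
Q_W^\omega(\ph,\ph)+s\langle\ph,\ph\rangle\ge T(1/g-1)\ph_0^2 .
\end{equation}
If $g<1$, then for $\psi_n=g_1\cdots g_n$, $\psi_0=1$ and the weights $\omega_n=g_{n+1}$,
\begin{equation}\label{eq}
Q_W^\omega(\ph,\psi)+s\langle\ph,\psi\rangle=T(1/g-1)\ph_0 .
\end{equation}
\end{lemma}

\begin{proof}
Sum the inequality $2\ph_n\ph_{n+1}\le g_{n+1}\ph_n^2+\ph_{n+1}^2/g_{n+1}$. Using \eqref{along} and $g_{n+1}\le g$, we obtain
\[
2\sum_n\E\ph_n\ph_{n+1}\le\sum_n\E\big[\ph_n^2(\lambda+gJ_{n+1})\big]-\ph_0^2/g .
\]
The left side equals $2\sum_n\E\ph_n^2-\ph_0^2-\sum_n\E(\ph_{n+1}-\ph_n)^2$. Multiplying by $T$ gives \eqref{ineq}.

With $\psi_{-1}=1/g$, equation \eqref{along} multiplied by $\psi_n$ is
\[
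\E_n\big[2\psi_n-\psi_{n-1}-\psi_{n+1}+(\lambda-2+g_{n+1}J_{n+1})\psi_n\big]=0,\qquad n\ge0 .
\]
Multiply by $T\ph_n$ and sum by parts to get \eqref{eq}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Define
\[
\nu_W=\frac{T^3}N\sum_j\delta_{s_j},\qquad u_W(s)=T-\int\frac{\nu_W(dx)}{s-x}.
\]
For $s>s_1$ we have $u_W(s)=T(1-g)$, with $g$ evaluated at $\lambda(s)$.

\begin{proposition}\label{prop}
The number $E$ is finite and $s_1\to-E$. The function $u$ extends holomorphically to $\C\setminus(-\infty,-E]$, and $u_W\to u$ locally uniformly there. The measures $\nu_W$ converge vaguely to a measure $\nu$ of infinite mass, and
\begin{equation}\label{uprime}
u'(s)=\int\frac{\nu(dx)}{(s-x)^2}\ge\frac1{\sqrt{32(s+E)}},\qquad s>-E .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: convergence for large $s$.} Fix $\kappa>0$. The function $u_W$ increases from $-\infty$ to $T$ on $(s_1,\infty)$, so for large $W$ it takes the value $\kappa$ at a unique point $s_W(\kappa)>s_1$. At that point $g=1-\kappa/T$, and Lemma \ref{mono}(a) gives
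\[
\kappa\le T(1-g_n)\le\kappa+U_n^{g^2}.
\]
By Lemma \ref{lemU}, the family $\psi^W_n=g_1\cdots g_n$ is tame, and both choices of weights in Lemma \ref{EL} satisfy the hypothesis of Lemma \ref{conv}.

Take a subsequence along which $\psi^W\to\psi$ weakly. Since $\psi_0=1$, we have $\|\psi\|>0$. Apply \eqref{eq} to the family given by Lemma \ref{approx}(a) for $\psi$. By Lemma \ref{conv}, $s_W(\kappa)$ converges to the number $s$ for which $Q_s(\psi)=\kappa$. Passing to the limit in \eqref{ineq} then gives $Q_s(\ph)\ge\kappa\ph_0^2$ for all $\ph\in\cD$. Thus $u(s)=\kappa$, and
\[
s=\Sigma(\kappa):=\sup_{0\ne\ph\in\cD}\frac{\kappa\ph_0^2-Q(\ph)}{\|\ph\|^2}.
\]
This does not depend on the subsequence, so $s_W(\kappa)\to\Sigma(\kappa)$.

On $(0,\infty)$ the function $\Sigma$ is finite, convex, nondecreasing and injective. It is therefore continuous, strictly increasing and unbounded. By monotonicity, $u_W(s)\to u(s)$ for $s>\Sigma(1)$. We also have $\limsup s_1\le\Sigma(1)$, and $u(s)\to\infty$ as $s\to\infty$.

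\emph{Step 2: continuation.} Use the identity
\[
u_W(s)-u_W(s')=(s-s')\int\frac{\nu_W(dx)}{(s-x)(s'-x)}
\]
at two points above $\Sigma(1)$. It shows that $\int(1+x^2)^{-1}\nu_W(dx)$ is bounded. Pass to a subsequence with $s_1\to\bar s\in[-\infty,\Sigma(1)]$. The same identity shows that $u_W$ is locally bounded on $\C\setminus(-\infty,\bar s]$. By Vitali's theorem it converges there to a holomorphic function $\tilde u$, equal to $u$ for large real $s$.

In particular, $g=1+O(1/T)$ at each fixed $s>\bar s$. We may thus pass to the limit in \eqref{ineq}, and find that $Q_s\ge0$ on $\cD_0=\{\ph\in\cD:\ph_0=0\}$. Hence $E\ge-\bar s$. As $E<\infty$, both $E$ and $\bar s$ are finite. Lemma \ref{mono}(b) gives
\begin{equation}\label{blow}
\tilde u'(s)\ge(32(s-\bar s))^{-1/2},\qquad s>\bar s .
\end{equation}

\emph{Step 3: the edge.} For $s>-E$, the norms $Q_s^{1/2}$ on $\cD_0$ are equivalent, and each dominates a multiple of $\|\cdot\|$. Complete $\cD_0$ in one of them. Let $\ph_t^*=e^{-t}$, so that
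\[
u(s)=Q_s(\ph^*)+\inf_{\ph\in\cD_0}\big(2Q_s(\ph^*,\ph)+Q_s(\ph)\big).
\]
This is finite for large $s$. Hence the functional $Q_s(\ph^*,\cdot)$ is bounded for large $s$, and so for all $s$. Let it be represented in the completion by a vector $l_s$, and $Q_s$ by an operator $B_s$. Both are affine in $s$, and $B_s$ is invertible for $s>-E$. Thus $u(s)=Q_s(\ph^*)-(l_s,B_s^{-1}l_s)$ is real analytic on $(-E,\infty)$, and it equals $\tilde u$ on $(\bar s,\infty)$.

By \eqref{blow}, $u$ is not analytic at $\bar s$. Therefore $\bar s=-E$, and $s_1$ and $u_W$ converge along the whole sequence.

\emph{Step 4: the measure.} Any vague limit point $\nu$ of $\nu_W$ satisfies $u'(s)=b+\int(s-x)^{-2}\nu(dx)$ for some $b\ge0$, and this determines $\nu$. The test functions $e^{-rt}$, with $r$ arbitrarily large, show that $u(s)=o(s)$. So $b=0$. Since $u$ is unbounded at $+\infty$, the mass of $\nu$ is infinite.
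\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (I) follows from Lemma \ref{walk} and Proposition \ref{prop}. In (II), $N/T^3\to R^d$, so $R^d\nu$ is a vague limit of counting measures. It is thus a locally finite counting measure of infinite mass. Since $s_1$ is bounded above, each $s_j$ converges to its $j$th largest point.

In (III), the elements of $\cD$ are deterministic and $U_t=t$. Hence
\[
Q_s(\ph)=\int_0^\infty\big(\dot\ph_t^2+(t+s-1)\ph_t^2\big)dt .
\]
For $s>1$ the minimizer with $\ph_0=1$ is $\Ai(t+s-1)/\Ai(s-1)$, so $u(s)=-\Ai'(s-1)/\Ai(s-1)$. Thus $\nu$ counts the zeros of $\Ai(\cdot-1)$, and we conclude as in (II).
\end{proof}

\section{Proofs of Theorem \ref{field} and Theorem \ref{osc}}\label{sec3}

\subsection{Proof of Theorem \ref{field}}

\begin{proof}[Proof of Theorem \ref{field}]
Take a sequence as in regime (II). Keep $T$, $\ell$ and $L$, but replace $p_1$ by the two-step distribution of the walk with bandwidth $2^{-1/\alpha}W$. The proof of Lemma \ref{walk} gives \eqref{B} with the same $X$, and \eqref{A} with some $\delta\in(1,3/2)$. By Proposition \ref{prop}, the limits $u_R$ and $z_j(R)$ are unchanged. The new transition matrix $P$ is positive semidefinite.

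\emph{Step 1: a Gaussian integral.} Wick's formula gives $\mu(\lambda)=\E\prod_x(\lambda+i\phi_x)$, where $\phi$ is centered Gaussian with covariance $P$. Let $0<\rho<1$ and $q=\rho^2$. Translate $\phi$ by the constant $i(\lambda-1/\rho)$, using $P1=1$, and then tilt its law by $\exp(\frac q2\sum_x\phi_x^2)$. We obtain $\mu(\lambda)=e^{\Xi}Y$, where
\begin{align*}
\Xi&=-N\log\rho+\tfrac N2(\lambda-1/\rho)^2-\tfrac12\log\det(1-qP),\\
Y&=\E\prod_xF(\theta_x)e^{-ib\theta_x},\qquad F(\theta)=(1+i\theta)e^{-i\theta-\theta^2/2},\qquad b=\frac{\lambda-\rho-1/\rho}\rho .
\end{align*}
Here $\theta$ is centered Gaussian with covariance $qP(1-qP)^{-1}=\cG_q$. With $\beta=b+\cG_q(0)$, differentiation gives
\begin{equation}\label{dXi}
\partial_\rho\Xi=N\beta/\rho .
\end{equation}

Take $\lambda=\lambda(s)$ with $s$ in a bounded subset of $\C$, and $q=1-\kappa/T$ with $1\le\kappa\le K$. By \eqref{A},
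\[
0\le a-\cG_q(0)\le\frac KT\sum_nnq_0^{n-1}p_n(0)\le CKT^{-2}.
\]
Since also $Ta\to0$, it follows that
\begin{equation}\label{beta}
T^2\beta=s/\rho+O_K(1),\qquad\text{and}\qquad T^2\beta\to s-\tfrac14\quad\text{if }\kappa=1 .
\end{equation}
The term $O_K(1)$ is real and does not depend on $s$.

On the real line, $|F|\le1$ and $|F(\theta)-e^{-i\theta^3/3}|\le C\theta^4$. Moreover $\sum_x\E\theta_x^4\le3Na^2\le CT^{2\delta-3}\to0$. The Gaussian variable $T^{-2}\sum_x\theta_x$ has bounded variance and $\operatorname{Im}b=O(T^{-2})$, so $\exp(-ib\sum_x\theta_x)$ is bounded in every $L^m$. Writing $\Phi_x=T\theta_x$, we conclude that
\begin{equation}\label{Y}
Y=\E\exp\Big\{-i\ell^{-d}\sum_x\Big(\tfrac13\wick{\Phi_x^3}+T^2\beta\,\Phi_x\Big)\Big\}+o(1).
\end{equation}

\emph{Step 2: the limit.} The covariance of $\Phi_x$ is $G^W=T^{-1}\sum_nq^n\,T^3p_n$. Let $[h]=(\ell^{-d}\sum_x|h(x)|^3)^{1/3}$. Interpolation and \eqref{A} give $[T^3p_n]\le C(1+(T/n)^{2\delta/3})$. Since $2\delta/3<1$,
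\begin{equation}\label{cube}
\E\Big(\ell^{-d}\sum_x\wick{\Phi_x^3}\Big)^2=6N\ell^{-d}[G^W]^3\le C\kappa^{2\delta-3},
\end{equation}
with $C$ independent of $K$.

Now let $\kappa=1$, and write $Y_W(s)$ for the corresponding $Y$. Split the field into independent Gaussian parts whose covariances are the terms $n\le\eta T$ and $n>\eta T$ of $G^W$. The first covariance has $[\,\cdot\,]$-norm at most $C\eta^{1-2\delta/3}$. By the variance formula in \eqref{cube}, dropping the first part changes the cubic and linear sums in \eqref{Y} by an amount that tends to zero in $L^2$ with $\eta$, uniformly in $W$. The same holds for the continuum field, and this defines its Wick cube.

By \eqref{A} and \eqref{B}, the second covariance converges uniformly to the continuous function $\int_\eta^\infty e^{-t}\vartheta_t\,dt$. The cubic and linear sums of the second part are therefore approximated in $L^2$, uniformly for large $W$, by Riemann sums over a fixed finite grid. These converge jointly in law. By \eqref{beta}, \eqref{Y} and local boundedness,
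\begin{equation}\label{Ylim}
Y_W(s)\to e^{R^ds/2}Z_R(s)\qquad\text{locally uniformly on }\C .
\end{equation}

\emph{Step 3: the limit is not identically zero.} Take $\kappa=K$ large and fixed. By \eqref{beta}, there is a bounded real sequence $s_W^*$ at which $\beta=0$. At that point \eqref{Y} and \eqref{cube} give $|Y|\ge1/2$ for large $W$. Now decrease $\kappa$ from $K$ to $1$, keeping $s=s_W^*$. The product $e^\Xi Y$ stays constant. By \eqref{dXi} and \eqref{beta}, $\Xi$ changes by $O_K(NT^{-3})=O_K(1)$. Hence $|Y_W(s_W^*)|\ge c$, and $Z_R\not\equiv0$.

The zeros of $Y_W$ are the $s_j$, so Hurwitz's theorem identifies the zeros of $Z_R$. The logarithmic derivative of $\mu=e^\Xi Y_W$ in $s$ gives
\[
\frac{Y_W'}{Y_W}=\frac N{T^3}\Big(T\big(1-\lambda+1/\rho\big)-u_W\Big)\longrightarrow R^d\big(\tfrac12-u_R\big).
\]
By \eqref{Ylim}, this means that $-R^{-d}Z_R'/Z_R=u_R$.

\emph{Step 4: large volume.} Let $R_k\to\infty$. By Proposition \ref{prop} for the original walk, we can choose $W_k\ge k$ and $L_k$ such that $|L_k/\ell_{W_k}-R_k|<1$, $|s_1+E_{R_k}|<1/k$, and
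\[
|u_{W_k}(s)-u_{R_k}(s)|<1/k\quad\text{for }|s|\le k,\ \operatorname{dist}(s,(-\infty,-E_{R_k}])\ge1/k .
\]
The sequence $(W_k,L_k)$ is subcritical. Applying Proposition \ref{prop} to it gives $E_{R_k}\to E_\infty$ and $u_{R_k}\to u_\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{osc}}

Put $V_s(x)=i(x^3/3+sx)$. We use the following classical facts; see \cite{Si,Sh}. The equation $-y''+V_sy=zy$ has nonzero solutions $y_\pm$, entire in $(x,z,s)$, which decay exponentially in closed subsectors of $|\arg(\pm x)|<\pi/10$. Solutions not proportional to $y_\pm$ grow there. For each $s$, their Wronskian $\Delta(z,s)$ has infinitely many zeros in $z$. These are the eigenvalues of $\cH(s)$, and their orders are the algebraic multiplicities. Both ends of every horizontal line lie in the two sectors, so replacing $V_s(x)$ by $V_s(x-i/2)$ changes neither the eigenvalues nor their multiplicities.

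\begin{proof}[Proof of Theorem \ref{osc}]
Replacing $f(x)$ by $\sigma f(\sigma x)$ and $W$ by $\sigma W$, we may assume $\sigma=1$. Then $T=W^{2/5}$, $\ell=W^{6/5}$, and $X$ is a standard Brownian motion. Since \eqref{A} holds with exponent $1/2$, dominated convergence gives
\begin{equation}\label{alim}
T^2a\to G_R(0),\qquad0<R\le\infty .
\end{equation}

(i) The field $\Phi$ has covariance $(1-\frac12\partial^2)^{-1}$ on the circle of length $R$. Its law is the normalized Feynman--Kac loop measure of $-d^2/dx^2+x^2/2$. We have $\wick{\Phi^3}=\Phi^3-3G_R(0)\Phi$ and
\[
V_s(x-i/2)=\frac{x^2}2+i\Big(\frac{x^3}3+\big(s-\tfrac14\big)x\Big)+\frac s2-\frac1{24}.
\]
The real part of this potential is $x^2/2+O(1+|x|)$. Its Feynman--Kac semigroup is therefore Hilbert--Schmidt at all positive times, and hence of trace class. By \eqref{Z} and Lidskii's theorem,
\begin{equation}\label{trace}
Z_R(s+G_R(0))=C_R\operatorname{Tr}\exp\Big\{-R\Big(-\frac{d^2}{dx^2}+V_s(x-i/2)\Big)\Big\}=C_R\Theta_R(s),
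\end{equation}
where $C_R>0$ and the series $\Theta_R$ converges absolutely. Now apply Theorems \ref{main} and \ref{field} together with \eqref{alim}.

(ii) Let $R=\infty$. By Theorem \ref{main} and \eqref{alim}, $T^2(2-\lambda_1)\to E_\infty+G_\infty(0)$. To identify this constant, define
\[
G^\eta=\int_\eta^\infty e^{-v}\vartheta_v\,dv,\qquad U_t^\eta=\int_0^tG^\eta(X_t-X_r)\,dr,\qquad\mathsf L_t^\eta=e^{-\eta}\int_0^t\vartheta_\eta(X_t-X_r)\,dr .
\]
Since $\frac12(G^\eta)''=G^\eta-e^{-\eta}\vartheta_\eta$, It\^o's formula shows that $U^\eta$ has drift $G^\eta(0)+U_t^\eta-\mathsf L_t^\eta$. Integrating $d(\ph^2U^\eta)$ for $\ph\in\cD$ gives
\[
\E\int_0^\infty(2\ph_t\dot\ph_t+\ph_t^2)U_t^\eta\,dt=\E\int_0^\infty\ph_t^2\big(\mathsf L_t^\eta-G^\eta(0)\big)dt .
\]
As $\eta\to0$, $\mathsf L_t^\eta\to\mathsf L_t$. This convergence is dominated by the maximal local time, whose $L^2$ norm is $C\sqrt t$. Hence
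\[
Q(\ph)+G_\infty(0)\|\ph\|^2=\E\int_0^\infty(\dot\ph_t^2+\mathsf L_t\ph_t^2)\,dt,
\]
and $E_\infty+G_\infty(0)=\gamma_*$. In particular $\gamma_*$ is finite.

To prove positivity, let $D_j=\E\int_j^{j+1}\dot\ph_t^2dt$. For $j\le t\le j+1$, let $\mathsf L_t'\le\mathsf L_t$ be the minimum of $1/2$ and the local time at $X_t$ accumulated during $[j,t]$. It is independent of $\cF_j$. Since $\ph_t^2\ge\frac12\ph_j^2-\int_j^{j+1}\dot\ph_r^2dr$, we have
\[
D_j+\E\int_j^{j+1}\mathsf L_t'\ph_t^2\,dt\ge\tfrac12D_j+c\,\E\ph_j^2\ge c'\,\E\int_j^{j+1}\ph_t^2\,dt .
\]
Summing over $j$ gives $\gamma_*\ge c'>0$.

(iii) Let $\mathcal O=\C\setminus(-\infty,-\gamma_*]$, which contains $0$, and put $v(s)=u_\infty(s+G_\infty(0))$. As $R\to\infty$ we have $G_R(0)\to G_\infty(0)$. By \eqref{trace} and Theorem \ref{field}, $-R^{-1}\Theta_R'/\Theta_R\to v$ locally uniformly on $\mathcal O$.

Let $\mathsf m(s)=\min_n\operatorname{Re}\mathsf e_n(s)$. As a function of $R\to\infty$, the quantity $e^{R\mathsf m(s)}\Theta_R(s)$ is a nonzero trigonometric polynomial plus $o(1)$. Thus $\limsup_RR^{-1}\log|\Theta_R(s)|=-\mathsf m(s)$. Integrating the logarithmic derivative from $0$ to $s$, we find
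\[
\mathsf m(s)=\operatorname{Re}\mathsf e(s),\qquad\text{where}\quad\mathsf e(s):=\mathsf m(0)+\int_0^sv(s')\,ds',\quad s\in\mathcal O .
\]

The number $\mathsf e(0)$ is the lowest eigenvalue of $\cH(0)$. By Puiseux's theorem there are $k\ge1$ and a holomorphic germ $z(\tau)$ with $z(0)=\mathsf e(0)$ and $\Delta(z(\tau),\tau^k)=0$. The function $z(\tau)-\mathsf e(\tau^k)$ has nonnegative real part and vanishes at $0$, so it vanishes identically. Hence $\Delta(\mathsf e(s),s)=0$ throughout $\mathcal O$, and $\mathsf e(s)$ is an eigenvalue of least real part.

On $(-\gamma_*,\infty)$ the function $\mathsf e$ is real, and \eqref{uprime} gives $\mathsf e''(s)\ge(32(s+\gamma_*))^{-1/2}$. It is bounded above near $-\gamma_*$, since a zero of $\Delta(\cdot,-\gamma_*)$ persists under small changes of $s$. By convexity, $\mathsf e$ has a finite limit at $-\gamma_*$, and this limit is a zero of $\Delta(\cdot,-\gamma_*)$. If that zero were simple, the implicit function theorem would continue $\mathsf e$ analytically through $-\gamma_*$. This contradicts $\mathsf e''\to\infty$.
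\end{proof}

\end{document}
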